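# Sharp dimension limits for studentized Poisson subsampling in generalized estimating equations with 2+δ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson subsampling reduces the cost of fitting generalized estimating equations to $n$ subjects with $p$ covariates. Li, Zhang & Yuan (2025) state that, with $2+\delta$ error moments and subsample size $r=o(n)$, the estimator whitened by an empirical covariance matrix is asymptotically normal when $p^3=o(r)$. Under regularity conditions of the same type, and for probabilities that depend on each subject's own data, we show that the best possible exponent is $1+1/\delta$ for $0<\delta<1$. Thus the exponent 3 can be lowered when $\delta>1/2$, and the statement is false when $\delta<1/2$. For the generalized score statistic, with i.i.d. subjects, a fixed working correlation and uniform sampling, the best exponent is $1+1/(2\delta)$. The A- and L-optimal probabilities, evaluated at the true parameter and mixed with uniform ones, admit larger dimensions. When $p^2=o(r)$, they make the whitened score asymptotically normal in each direction if $r(rp/n^2)^{1+\delta}\to0$. This condition cannot be weakened by any regular Poisson rule applied to all subjects alike. Finally, we give an example with a fixed Pareto error law and $p^3=o(r)$ in which the coverage of the sandwich confidence ellipsoid tends to zero.

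## 1 Introduction

The generalized estimating equations (GEE) of Liang & Zeger (1986) are a standard method for longitudinal data, partly because they require only a few moments of the response. Wang (2011) allowed the dimension to grow. She proved asymptotic normality for binary responses when $p^3=o(n)$, normalizing by the true covariance of the estimating function. Later results for estimating equations include Gauss & Nagler (2024) and Lin et al. (2024); the barrier at $p^2\asymp n$ goes back to Portnoy (1988). Chang et al. (2023) studied a single contrast divided by its scalar sandwich standard error.

For large data sets, Wang et al. (2018) derived optimal subsampling probabilities, and Yu et al. (2022) developed their Poisson version. Li, Zhang & Yuan (2025), henceforth LZY, extended this approach to GEE in growing dimension. Their Theorems 2.2 and 3.3 keep the cubic condition, now $p^3=o(r)$. However, they assume only $2+\delta$ moments, and they normalize by the inverse square root of a matrix built from the *realized* residuals. This makes the problem one of matrix self-normalization under heavy tails.

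Matrix self-normalization is well understood in fixed dimension (Vu et al. 1996). In growing dimension, Hjort et al. (2009) treated the self-normalized quadratic form with $p^3=o(n)$ as their basic condition. Chen et al. (2009) reached $p=o(n^{1/2})$ in a factor-type model with higher moments. Pan & Zhou (2011) and Li, Pan & Zhou (2026) allow much larger $p$, but require linear images of i.i.d. coordinates, which GEE scores generally are not. Das (2020) normalizes each coordinate separately, and Kock & Preinerstorfer (2023) give moment-dependent thresholds for maxima. To our knowledge, sharp thresholds for matrix self-normalization with $2+\delta$ moments and unrestricted dependence between coordinates have not been obtained.

This paper makes three contributions.

(i) We find the sharp dimension condition for the statistic of LZY, and for the whitened score and the score statistic under uniform sampling.

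(ii) We prove a lower bound over regular Poisson rules and show that the A- and L-optimal rules attain it. These rules improve the variance by at most a constant factor, but can enlarge the admissible dimension by a power of $r$.

(iii) We give counterexamples to Theorems 2.2 and 3.3 of LZY. No condition $p^a=o(r)$ with $a$ independent of $\delta$ repairs them.

The lower bounds accumulate the classical skewness bias of Student's statistic over many groups; see Fan et al. (2007) for a related effect in multiple testing. Most of the work goes into showing that no other design is worse.

Section 2 treats general and uniform probabilities, and Section 3 treats optimal ones. Section 4 gives the example with a fixed error law. All proofs are in the Appendix.

## 2 Dimension limits for general Poisson subsampling

### 2.1 Generalized estimating equations

The subjects $(X_i,Y_i)$, $i=1,\dots,n$, are independent. Here $Y_i\in\mathbb R^m$ with $m$ fixed, and the $m\times p$ matrix $X_i$, with rows $x_{ij}^T$, may be deterministic or random. Put

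$$\mu_{ij}(\beta)=g(x_{ij}^T\beta),\qquad A_i(\beta)=\operatorname{diag}\{g'(x_{ij}^T\beta)\},\qquad \varepsilon_i(\beta)=A_i^{-1/2}(\beta)\{Y_i-\mu_i(\beta)\},$$

and $U_i(\beta,R)=X_i^TA_i^{1/2}(\beta)R^{-1}\varepsilon_i(\beta)$.

A *rule* assigns to subject $i$ a probability $\pi_i\in(0,1]$ that is a function of $(X_i,Y_i)$. It is *common* if this function is the same for all $i$. The *i.i.d. case* means i.i.d. subjects and a common rule.

Given the data, draw independent $J_i\sim\text{Bernoulli}(\pi_i)$ and set $w_i=J_i/(n\pi_i)$. The estimator $\tilde\beta$ is the root nearest to the true value $\beta_0$ of

$$\sum_{i=1}^n w_iU_i(\beta,\tilde R)=0,\tag{2.1}$$

where $\tilde R$ is the working correlation matrix.

Throughout, $p\to\infty$, $r\le n$, $p\log p=o(r)$ and $0<\delta\le1$. The letters $c,C$ denote positive constants that do not depend on $n$. Write $\varepsilon_i=\varepsilon_i(\beta_0)$ and $A_i=A_i(\beta_0)$. We use the following conditions.

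- **(A1)** $\max_{i,j}\|x_{ij}\|\le C\sqrt p$ and $cI\preceq n^{-1}\sum_iEX_i^TX_i\preceq CI$.
- **(A2)** $E(\varepsilon_i\mid X_i)=0$ and $\operatorname{Cov}(\varepsilon_i\mid X_i)=R_0$, a fixed positive definite matrix.
- **(A3)** $E(\|\varepsilon_i\|^{2+\delta}\mid X_i)\le M_1$ for a constant $M_1$.
- **(A4)** $\|\tilde R^{-1}-\bar R^{-1}\|=O_p(\sqrt{p/r})$ for a fixed positive definite $\bar R$, possibly different from $R_0$.
- **(A5)** Within distance one of every $x_{ij}^T\beta_0$, we have $g'\ge c$, and $g',g'',g'''$ are continuous and bounded by $C$.
- **(A6)** $\pi_i\ge cr/n$ and $rn^{-2}\sum_iE\{X_i^TX_i/E(\pi_i\mid X_i)\}\succeq cI$.

These conditions correspond to (C1)–(C7) of LZY, with design averages taken in expectation. Conditions (A2) and (A5) make explicit the conditional centering and the variance bounds used in their proofs. We call a rule *regular* if it satisfies (A6). The second part of (A6) holds whenever $E(\pi_i\mid X_i)\le Cr/n$.

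### 2.2 Studentized statistics

Let $U_i=U_i(\beta_0,\bar R)$ and $S=\sum_iw_iU_i$. Define

$$\bar H=\frac1n\sum_iX_i^TA_i^{1/2}\bar R^{-1}A_i^{1/2}X_i,\qquad \bar M=\frac1{n^2}\sum_i\frac{U_iU_i^T}{\pi_i},\qquad \hat M=\sum_iw_i^2U_iU_i^T.$$

For deterministic unit vectors $v$, and with symmetric square roots, we study

$$T=v^T\bar M^{-1/2}\bar H(\tilde\beta-\beta_0),\qquad \hat T=v^T\hat M^{-1/2}S,\qquad \hat Q=S^T\hat M^{-1}S.$$

The first is the statistic in Theorem 2.2 of LZY. The other two can be computed from the subsample when testing $\beta=\beta_0$ with a fixed working matrix. In particular, $\hat Q$ is the generalized score statistic (Rotnitzky & Jewell 1990).

To linearize $\tilde\beta$ we use the growth condition

$$p=o(r^s),\qquad s=\min\Big\{\frac12,\ \frac{2+3\delta}{6+3\delta}\Big\}.\tag{2.2}$$

Since $s>1/3$, this is weaker than $p^3=o(r)$. Also $s\ge\delta/(1+\delta)$, with strict inequality when $\delta<1$.

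**Theorem 2.1.** *Assume (A1)–(A6), (2.2) and $r=o(n)$. Then (2.1) has a root with probability tending to one, and $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/r})$. If also*

$$r(p/n)^{1+\delta}\to0,\tag{2.3}$$

*then $T\xrightarrow{d}N(0,1)$. Both (2.2) and (2.3) hold when $p^{1+1/\delta}=o(r)$.*

**Theorem 2.2.** *Assume (A1)–(A6).*

*(i) If $p^{1+1/\delta}=o(r)$, then $\hat T\xrightarrow{d}N(0,1)$.*

*(ii) In the i.i.d. case, if $p^{1+1/(2\delta)}=o(r)$, then $(\hat Q-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

Theorem 2.2 allows $r=n$, so it also covers the full data. It cannot be proved through consistency of $r\hat M$ in operator norm. Under uniform sampling, a single error of size $r^{1/(2+\delta)}$ destroys that consistency once $p\gg r^{\delta/(2+\delta)}$.

### 2.3 Lower bounds

Fix any $m$ and any positive definite correlation matrix $R_0$. Take the identity link and $\tilde R=\bar R=R_0$, and put $h_0=\mathbf 1^TR_0^{-1}\mathbf 1$. In a *one-way layout*, subject $i$ belongs to a group $k(i)\in\{1,\dots,p\}$ and

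$$X_i=\sqrt{p/h_0}\;\mathbf 1e_{k(i)}^T,\qquad \varepsilon_i=h_0^{-1/2}\xi_i\mathbf 1+\zeta_i.$$

The $\xi_i$ are i.i.d. with mean 0 and variance 1. The $\zeta_i\sim N(0,R_0-\mathbf 1\mathbf 1^T/h_0)$ are independent of them. The labels are either i.i.d. uniform, or deterministic with group sizes in $[n/(2p),2n/p]$; the lower bounds hold in both cases.

Since $\mathbf 1^TR_0^{-1}\zeta_i=0$, we have $U_i=\sqrt p\,\xi_ie_{k(i)}$. In this layout we always take $v=p^{-1/2}(1,\dots,1)^T$.

We say that $T$ *breaks down* if, for every $K>1$, some one-way layout satisfying (A1)–(A5) has

$$\liminf P(T<-K)\ge1-1/K.$$

The law of $\xi_i$ may depend on $n$, and $M_1$ may depend on $K$. The definition is the same for $\hat T$. For $\hat Q$ it uses the event $\{\hat Q>p+K\sqrt p\}$.

**Theorem 2.3.** *Let $\pi_i=r/n$.*

*(i) Under (2.2), $T$ breaks down if $\liminf r(p/n)^{1+\delta}>0$.*

*(ii) $\hat T$ breaks down if $\liminf p^{1+1/\delta}/r>0$.*

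*(iii) $\hat Q$ breaks down if $\liminf p^{1+1/(2\delta)}/r>0$.*

*For $\delta=1$, parts (ii) and (iii) hold with a bounded law of $\xi_i$ that does not depend on $n$.*

**Corollary 2.4.** *Let $0<\delta<1$ and $a>0$. Conditions (A1)–(A6), $r=o(n)$ and $p^a=o(r)$ guarantee $T\xrightarrow{d}N(0,1)$ if and only if $a\ge1+1/\delta$.*

The cubic condition of LZY is therefore exactly right at $5/2$ moments. These limits concern normalization by a matrix; we make no negative claim about a single contrast divided by its own standard error.

## 3 Optimal Poisson subsampling

### 3.1 The range attained by the optimal probabilities

Let $h_i=\|(E\bar H)^{-1}U_i\|$ for the A-criterion and $h_i=\|U_i\|$ for the L-criterion. Fix $\rho\in(0,1)$. With data averages replaced by their expectations, the shrinkage probabilities of LZY are

$$\pi_i=1\wedge\frac rn\Big\{(1-\rho)\frac{h_i}{n^{-1}\sum_jEh_j}+\rho\Big\}.\tag{3.1}$$

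This rule is regular. The only further property we need is

- **(A7)** $\pi_i\ge\min\{1,\ cr\|U_i\|/(n\sqrt p)\}$.

Put

$$\Lambda=r\,(rp/n^2)^{1+\delta}.$$

**Theorem 3.1.** *Assume (A1)–(A5), and use (3.1) or any other rule satisfying (A6) and (A7).*

*(i) If $p^2=o(r)$ and $\Lambda\to0$, then $\hat T\xrightarrow{d}N(0,1)$. If also (2.2) holds and $r=o(n)$, then $T\xrightarrow{d}N(0,1)$.*

*(ii) In the i.i.d. case, if $p^3=o(r^2)$ and $\Lambda=o(\sqrt p)$, then $(\hat Q-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

For example, let $\delta=1/4$ and $n\ge r^{5/4}$. Uniform sampling allows exactly $p=o(r^{1/5})$ for $\hat T$ and $p=o(r^{1/3})$ for $\hat Q$. Rule (3.1) allows $p=o(r^{1/2})$ and $p=o(r^{2/3})$, respectively. The reason is that the inverse probability weight cancels a large residual, until the probability reaches one.

Condition (A7) involves $\beta_0$, which in a test is the hypothesized value. Theorem 3.1 does not cover probabilities estimated from a pilot that is reused in the second stage.

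### 3.2 A lower bound for all regular common rules

**Theorem 3.2.** *(i) If $p^2=o(r)$ and $\liminf\Lambda>0$, then $\hat T$ breaks down under every regular common rule. So does $T$ if (2.2) holds.*

*(ii) If $p^3=o(r^2)$ and $\liminf\Lambda/\sqrt p>0$, then $\hat Q$ breaks down under every regular common rule.*

*The layout depends on the rule only through the constant in (A6), so the rule may use $\beta_0$ and the error law.*

Within the stated ranges of $p$, the probabilities designed to minimize the variance thus also attain the weakest possible condition on $\Lambda$.

## 4 An example with a fixed error distribution

Fix an integer $a\ge3$. Let $r=p^{a+1}$ and $n=r\lceil\log r\rceil$, so that $p^a=o(r)$ and $r=o(n)$. Take the deterministic one-way layout with equal group sizes. Let $\xi_i$ be a standardized Pareto variable with tail index $2+1/(3a)$.

Conditions (C1)–(C7) of LZY hold for any $\delta<1/(3a)$, with parameter set $\{\|\beta-\beta_0\|_\infty\le p^{-1/2}\}$. For their shrinkage probabilities, the random part of (C3) holds with probability tending to one, by the binomial bound in Lemma A.4.

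**Theorem 4.1.** *In this example the following hold.*

*(i) Under every regular common rule, including uniform sampling, $T\to-\infty$ in probability.*

*(ii) Let $\breve\beta$ solve (2.1) on a second-stage Poisson sample whose probabilities lie in $[\rho r/n,1]$ and depend arbitrarily on the data and a pilot. Let $\bar M^L$ be $\bar M$ computed from (3.1) with $h_j$ in place of $Eh_j$. Then*

$$v^T(\bar H^{-1}\bar M^L\bar H^{-1})^{-1/2}(\breve\beta-\beta_0)\to-\infty\quad\text{in probability}.$$

*(iii) Let $\tilde H=\sum_iw_iX_i^TR_0^{-1}X_i$, and let $\tilde M$ be $\hat M$ with the scores evaluated at $\tilde\beta$. Under every regular common rule and for every $\alpha\in(0,1)$, the ellipsoid*

$$\{\beta:(\tilde\beta-\beta)^T\tilde H\tilde M^{-1}\tilde H(\tilde\beta-\beta)\le\chi^2_{p,1-\alpha}\}$$

*covers $\beta_0$ with probability tending to zero.*

Parts (i) and (ii) contradict Theorems 2.2 and 3.3 of LZY, respectively. The model is linear, the working correlation is correct, and the pilot plays no role.

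## Appendix

Auxiliary notation is local to each proof, and $\|\cdot\|_F$ is the Frobenius norm. Besides the Lindeberg and martingale central limit theorems, we use three standard inequalities.

- *Efron–Stein.* If $f$ is a function of independent variables and $f_i$ does not involve the $i$th, then $\operatorname{Var}f\le\sum_iE(f-f_i)^2$.
- *Rosenthal* (Hall & Heyde 1980, Theorem 2.12). For martingale differences, $E(\sum d_i)^4\le C\{E(\sum E_{i-1}d_i^2)^2+\sum Ed_i^4\}$.
- *Matrix Chernoff* (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite $p\times p$ matrices have norms at most $b$, and their sum has mean $\succeq\mu I$. Then the sum has smallest eigenvalue below $\mu/2$ with probability at most $pe^{-\mu/(8b)}$.

For independent pairs $(F_i,y_i)$ of centered matrices and vectors, expanding the square also gives

$$E\Big\|\sum_{i\ne j}F_iy_j\Big\|^2\le2\Big\|\sum_j\operatorname{Cov}y_j\Big\|\sum_iE\|F_i\|_F^2.\tag{A.1}$$

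### A.1 Lemmas

**Lemma A.1.** *Under (A1)–(A6) and (2.2), the root exists with probability tending to one, $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/r})$, and $\|\bar H(\tilde\beta-\beta_0)-S\|=o_p(r^{-1/2})$.*

***Proof.*** By (2.2), $p^2=o(r)$, and we can choose $\tau\le\sqrt r$ with

$$\tau^{2+\delta}/r\to\infty,\qquad \kappa:=p^3\tau^{2-\delta}/r^3=o(1/r).$$

Put $q_i=w_i(1+\|\varepsilon_i\|)$ and $I_i=1(rq_i\le\tau)$. Since $w_i\le C/r$ and $E(w_i\mid X_i,Y_i)=1/n$,

$$E(q_i^j\mid X_i)\le \frac{Cr^{1-j}}n\quad(1\le j\le2+\delta),\qquad E(q_i^jI_i\mid X_i)\le \frac{Cr^{1-j}\tau^{j-2-\delta}}n\quad(j=4,5).$$

In particular $\sum_iP(I_i=0)\to0$.

Write $U_i(\beta_0+d,R)=X_i^T\psi_i(X_id,R)$. The function $\psi_i$ is linear in $R^{-1}$. For $\|z\|\le1$ and bounded $R^{-1}$, $w_i\psi_i(z,R)$ and its first two derivatives in $z$ are bounded by $Cq_i$.

Let $D_i=-w_i\,\partial U_i(\beta_0,\bar R)/\partial\beta^T$, $D=\sum D_i$, $H=ED=E\bar H$ and $\Gamma=\sum q_iX_i^TX_i$. Each of $D$, $\Gamma$, $\bar H$ and $n^{-1}\sum X_i^TX_i$ has a mean of bounded norm. By a second-moment bound, each differs from its mean by $O_p(p/\sqrt r)$ in Frobenius norm. Also $H\succeq cI$.

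Let $\Psi(d)$ be the left side of (2.1) at $\beta_0+d$. On the ball $\|d\|\le r^{-1/4}$ we have $\max_i\|X_id\|\to0$, so the Jacobian of $\Psi$ is uniformly $-H+o_p(1)$.

If $\tilde R^{-1}$ is replaced by any of the $m^2$ matrix units, the resulting sum has norm at most $O_p(\sqrt{p/r})+C\|\Gamma\|\|d\|$. Hence $\|\Psi(0)\|=O_p(\sqrt{p/r})=o_p(r^{-1/4})$. For the same reason, replacing $\tilde R$ by $\bar R$ at $d_1=H^{-1}S$ changes $\Psi$ by $O_p(p/r)$.

With probability tending to one, $d\mapsto d+H^{-1}\Psi(d)$ is therefore a $\frac12$-contraction of the ball. Its fixed point is $\tilde\beta-\beta_0$ and lies within $C\|\Psi(d_1)\|$ of $d_1$. Taylor's formula and the Cauchy–Schwarz inequality give

$$\|\Psi(d_1)\|\le\|(D-H)d_1\|+C\|\Gamma\|^{1/2}\Big(\sum_iq_i\|X_id_1\|^4\Big)^{1/2}+O_p(p/r).\tag{A.2}$$

Write $d_1=\sum s_i$ with $s_i=w_iH^{-1}U_i$, so that $\sum\operatorname{Cov}s_i\preceq CI/r$. By (A.1), the off-diagonal part of $(D-H)d_1$ is $O_p(p/r)$. So is $\sum(ED_i)s_i$, because $\|ED_i\|\le Cp/n$. Since $|u^TD_is_i|\le Cpq_i^2\|X_iu\|$, the sum $\sum I_iD_is_i$ has mean of norm $O(p/r)$ and total variance $O(\kappa)$. The first term of (A.2) is thus $o_p(r^{-1/2})$.

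For the second term, fix $x$ with $\|x\|\le C\sqrt p$. The sum $\sum_{j\ne i}I_jx^Ts_j$ has variance $O(p/r)$. Its squared mean is at most $\sum_jE(x^Ts_j)^2\sum_jP(I_j=0)=O(p/r)$. The fourth moments of its summands add up to at most

$$Cp^2\sum_jEq_j^4I_j\|X_jH^{-1}x\|^2\le C\kappa.$$

By Rosenthal's inequality, its fourth moment is $O(p^2/r^2+\kappa)$. The terms with $j=i$ contribute $\sum_iEI_iq_i\|X_is_i\|^4\le C\kappa p\tau/r\le C\kappa$. Hence $\sum q_i\|X_id_1\|^4=o_p(1/r)$, and $\tilde\beta-\beta_0=d_1+o_p(r^{-1/2})$.

Finally, given the covariates, $(\bar H-H)d_1$ has second moment at most $Cr^{-1}\|n^{-1}\sum X_i^TX_i\|\,\|\bar H-H\|_F^2=o_p(1/r)$. ∎

The next two lemmas concern arbitrary random vectors in $\mathbb R^p$.

**Lemma A.2.** *Let $(\omega_i,Z_i)\in\mathbb R\times\mathbb R^p$ be independent, with $E\omega_iZ_i=0$ and $E\omega_i^2(1\wedge\|Z_i\|^2)\le C$. Put $V=\sum Z_iZ_i^T$ and $\Sigma=EV$. Assume $\Sigma\succeq cI$ and*

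$$\sum_iE(1+\omega_i^2)Z_iZ_i^T\preceq CI,\qquad \sum_iE(1+\omega_i^2)(1\wedge\|Z_i\|)Z_iZ_i^T\preceq\eta I,$$

*where $\eta^2\log p\to0$. Then, for some $c'>0$ and all deterministic unit vectors $v$:*

*(a) $P\{\lambda_{\min}(V)<c'\}\le pe^{-c'/\eta^2}$ for large $n$;*

*(b) $\|(V^{-1/2}-\Sigma^{-1/2})v\|=O_p(\sqrt\eta)$;*

*(c) $v^T(V^{-1/2}-\Sigma^{-1/2})\sum_i\omega_iZ_i=O_p(\sqrt\eta+\eta\sqrt p)$.*

***Proof.*** Discarding the vectors with $\|Z_i\|>2\eta/c$ lowers $\Sigma$ by at most $cI/2$. The matrix Chernoff bound then gives (a). This part does not use centering.

Let $I_i=1(\|Z_i\|\le1)$, and define

$$V_b=\sum(1-I_i)Z_iZ_i^T,\qquad S_b=\sum(1-I_i)\omega_iZ_i,\qquad \nu=\sum(1-I_i)\omega_i^2.$$

Then $EV_b\preceq\eta I$, $E\nu\le\eta p$ and $S_bS_b^T\preceq\nu V_b$.

Put $\bar y_i=EI_i\omega_iZ_i$, $y_i=I_i\omega_iZ_i-\bar y_i$ and $y=\sum y_i$. Since $\bar y_i=-E(1-I_i)\omega_iZ_i$,

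$$\sum\omega_iZ_i=y+S_b-ES_b,\qquad \|ES_b\|\le\eta\sqrt p,\qquad \sum\|\bar y_i\|^2\le\eta p,\qquad \|\bar y_i\|\le C.$$

Let $\Sigma_i=EI_iZ_iZ_i^T$, $F_i=I_iZ_iZ_i^T-\Sigma_i$ and $F=\sum F_i-EV_b$. Then $\Xi:=V-\Sigma=F+V_b$. For $t\ge0$, set

$$G=(V+t^2I)^{-1},\qquad G_0=(\Sigma+t^2I)^{-1},\qquad u=G_0v,\qquad x=G_0y,$$

and let $q(z)=\|Fz\|^2+z^TV_bz$.

We have $V_bGV_b\preceq V_b$ and $\|G^{1/2}S_b\|^2\le\nu$. On the event $\lambda_{\min}(V)\ge c'$, it follows that $\|G^{1/2}\Xi z\|^2\le Cq(z)$. The identities

$$G-G_0=-G_0\Xi G=-G_0\Xi G_0+G_0\Xi G\Xi G_0$$

give, on that event,

$$\|(G-G_0)v\|\le Cq(u)^{1/2},\qquad |v^T(G-G_0)(y+S_b)|\le|u^TFx|+Cq(u)^{1/2}\{q(x)+\nu\}^{1/2}.\tag{A.3}$$

We bound the right sides in expectation. For fixed $z$, $\sum E\|F_iz\|^2\le\eta\|z\|^2$, so $Eq(u)\le C\eta\|u\|^2$. Next we show that

$$\|EFx\|\le C\eta\sqrt p,\qquad \operatorname{Cov}(Fx)\preceq C\eta I.\tag{A.4}$$

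The terms $(EV_b)x$ and $\sum_{i\ne j}F_iG_0y_j$ are centered and obey the covariance bound, the latter by (A.1). For the diagonal part, $\|y_i\|^2\le C(1+\omega_i^2)$ and $E\|y_i\|^2\le C$, so

$$\sum_iE\|F_iz\|^2\|y_i\|^2\le C\sum_iE(1+\omega_i^2)I_i\|Z_i\|^2(z^TZ_i)^2\le C\eta\|z\|^2.$$

Its mean is $\sum EI_i\omega_iZ_i(Z_i^TG_0Z_i)-\sum\Sigma_iG_0\bar y_i$. By Cauchy–Schwarz, each sum has inner product at most $C\sqrt\eta\sqrt{\eta p}$ with any unit vector. This proves (A.4).

When $I_i=0$, we have $y=\sum_{j\ne i}y_j-\bar y_i$. Independence then gives

$$Ex^TV_bx\le C\sum E(1-I_i)\|Z_i\|^2\le C\eta p.$$

With (A.4), this yields $Eq(x)\le C\eta p$.

The two right sides in (A.3) therefore have expectations at most $C\|u\|\sqrt\eta$ and $C\|u\|(\sqrt\eta+\eta\sqrt p)$. Now use $\|u\|\le(c+t^2)^{-1}$ and

$$V^{-1/2}-\Sigma^{-1/2}=\frac2\pi\int_0^\infty(G-G_0)\,dt.$$

This proves (b). It also proves (c), since the remaining term, from $ES_b$, is $O_p(\eta\sqrt p)$. ∎

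**Lemma A.3.** *Let $Z_1,\dots,Z_n$ be i.i.d. and satisfy the assumptions of Lemma A.2 with $\omega_i=1$. Put $Q=(\sum Z_i)^TV^{-1}(\sum Z_i)$. If $p\eta^4\to0$, then $(Q-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$.*

***Proof.*** We remove the largest vectors and then use leave-one-out resolvents, a standard device in this subject (see Pan & Zhou 2011).

*Step 1: reduction.* By linear invariance, take $\Sigma=I$. Lemma A.2(a) implies $n\ge p$ eventually. Put $\theta=p^{1/4}\eta\to0$, and call $Z_i$ large if $\|Z_i\|>p^{1/8}$. The number $N_b$ of large vectors has mean at most $\theta\sqrt p$. Condition on their indices and values, on the event $N_b\le\sqrt{\theta p}$, whose probability tends to one.

We have

$$Q=\max_\lambda\sum_i\{1-(1-\lambda^TZ_i)^2\}.$$

Each summand is at most one, so $Q\le Q'+N_b$, where $Q'$ is computed from the remaining vectors. Restricting $\lambda$ to the orthogonal complement of the large vectors gives $Q\ge Q''$. Here $Q''$ is computed from the projections of the remaining vectors onto that complement.

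Both $Q'$ and $Q''$ are based on $n-N_b$ i.i.d. vectors in dimension $p-o(\sqrt p)$. It suffices to prove the limit for each of them, along any sequence of such conditionings. After relabeling, we may thus drop centering and assume

$$\|nEZZ^T-I\|\to0,\quad \|nEZ\|\le C\eta\sqrt p,\quad nE(1\wedge\|Z\|)ZZ^T\preceq C\eta I,\quad \|Z\|\le Cp^{1/8}.$$

The bound on the mean follows as for $ES_b$ in Lemma A.2. The last two conditions give $nE\|Z\|^2ZZ^T\preceq C\theta I$. Hence, for symmetric $A$,

$$nE(Z^TAZ)^2\le nE\|Z\|^2\|AZ\|^2\le C\theta\|A\|_F^2.\tag{A.5}$$

In particular $nE\|Z\|^4\le C\theta p$.

Let $S_k,V_k$ be the partial sums of $Z_i$ and $Z_iZ_i^T$. Put $G_k=(V_k+p^{-1}I)^{-1}$, $\lambda_k=G_kS_k$ and $Q_k=S_k^T\lambda_k$. With $a=Z_k^TG_{k-1}Z_k$ and $b=Z_k^T\lambda_{k-1}$, the Sherman–Morrison formula gives

$$D_k:=\lambda_k-\lambda_{k-1}=\frac{1-b}{1+a}G_{k-1}Z_k,\qquad Q_k-Q_{k-1}=\frac{a+2b-b^2}{1+a}.\tag{A.6}$$

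For $k\ge n/3$, Lemma A.2(a) gives $V_k\succeq cI$ outside an event of probability at most $pe^{-c\sqrt p}$. We always have $\|G_k\|\le p$, and each fixed moment of $\|S_k\|$ is bounded by a power of $p$. The conditional bounds below are written for $\|G_k\|\le C$. On the exceptional event they hold with a polynomial in $p$ and $\|S_k\|$ on the right. That event therefore contributes $o(1)$ to each expectation.

*Step 2: means.* For fixed $0\preceq G\preceq CI$, put $f(G)=nE\{Z/(1+Z^TGZ)\}$. For unit $u$,

$$|u^T\{f(G)-nEZ\}|\le CnE|u^TZ|\,\|Z\|(1\wedge\|Z\|)\le C\eta\sqrt p.$$

Thus $\|f(G)\|\le C\eta\sqrt p$. By symmetry, $E\lambda_k=(k/n)EG_{k-1}f(G_{k-1})$. So $\|E\lambda_k\|\le C\eta\sqrt p+o(1)=o(p^{1/4})$ for $k\ge n/2$.

Next,

$$EQ_n=E\operatorname{tr}(V_nG_n)+n(n-1)EZ_1^TG_nZ_2,$$

and the first term is $p+O(1)$. Let $G$ be the resolvent without $Z_1,Z_2$. Put $a_{ij}=Z_i^TGZ_j$ and $d=(1+a_{11})(1+a_{22})$. Then

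$$Z_1^TG_nZ_2=\frac{a_{12}}{d-a_{12}^2}=\frac{a_{12}}d+\frac{a_{12}^3}{d(d-a_{12}^2)}.$$

Given $G$, the first term has mean $n^{-2}f(G)^TGf(G)$. Since $d-a_{12}^2\ge1+a_{11}+a_{22}\ge\sqrt d$, the second is at most $Ca_{12}^2(1\wedge\|Z_1\|)(1\wedge\|Z_2\|)$ in absolute value. The conditional mean of this bound is at most $Cn^{-2}\eta^2\operatorname{tr}G^2$. Consequently

$$EQ_n=p+O(1+\eta^2p)=p+o(\sqrt p).\tag{A.7}$$

*Step 3: fourth moments.* Let $\Phi_k=nE(Z^T\lambda_k)^4$, where $Z$ is an independent copy. Let $E_k$ denote expectation given $Z_1,\dots,Z_k$, and put $N_k=nE_{k-1}D_kD_k^T$.

For fixed $z$, the martingale differences of $z^T\lambda_k$ are $(E_i-E_{i-1})z^T(\lambda_k-\lambda_k^{(i)})$, where $\lambda_k^{(i)}$ omits $Z_i$. Rosenthal's inequality, Jensen's inequality and symmetry give

$$E(z^T\lambda_k)^4\le C\{(z^TE\lambda_k)^4+E(z^TN_kz)^2+nE(z^TD_k)^4\}.$$

Integrating over the law of $Z$ and using (A.5),

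$$\Phi_k\le C\theta\{\|E\lambda_k\|^4+E\|N_k\|_F^2+nE\|D_k\|^4\}.$$

Since $\|G_{k-1}Z_k\|^2\le Ca$, (A.6) gives $\|D_k\|^4\le C(\|Z_k\|^4+b^4)$. It also gives $\|N_k\|_F^2\le C(p+\|B\|_F^2)$, where $B=nE_{k-1}b^2Z_kZ_k^T$. By Cauchy–Schwarz and (A.5),

$$\|B\|_F^2=nE_{k-1}b^2Z_k^TBZ_k\le\|B\|_F\,(C\theta nE_{k-1}b^4)^{1/2}.$$

So $E\|B\|_F^2\le C\theta\Phi_{k-1}$. Altogether,

$$\Phi_k\le C\theta(p+\Phi_{k-1}),\qquad n/2\le k\le n.$$

The starting value is at most a power of $p$, while $n\ge p$ and $\theta\to0$. Iterating gives $\Phi_{n-2}+\Phi_{n-1}=o(p)$.

*Step 4: removing the resolvent.* By (A.6),

$$D_k-Z_k=\frac{(G_{k-1}-I)Z_k-aZ_k-bG_{k-1}Z_k}{1+a}.$$

Also $E\|G_{n-2}-I\|_F^2\le CnE\|Z\|^4+o(p)=o(p)$. The Efron–Stein inequality and Step 2 give

$$E\|\lambda_{n-1}-S_{n-1}\|^2\le o(p)+C\{E\|G_{n-2}-I\|_F^2+nE\|Z\|^4+\Phi_{n-2}\}=o(p).$$

By (A.6) again, the squared change in $Q_n-\|S_n\|^2$ on omitting $Z_n$ is at most

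$$C\big[\|Z_n\|^4+b^4+\{Z_n^T(\lambda_{n-1}-S_{n-1})\}^2\big].$$

A second use of Efron–Stein gives $\operatorname{Var}(Q_n-\|S_n\|^2)=o(p)$. With (A.7),

$$Q_n-p=\|S_n\|^2-E\|S_n\|^2+o_p(\sqrt p).$$

*Step 5: the limit.* Let bars denote centering. The terms $\sum\|\bar Z_k\|^2$ and $(ES_n)^T\bar S_n$ have variances $o(p)$. Therefore

$$Q_n-p=2\sum_k\bar Z_k^T\bar S_{k-1}+o_p(\sqrt p).$$

We have $n\operatorname{Cov}Z=I+o(1)$. Hence $\|\bar S_k\|^2$ has mean $(1+o(1))kp/n$ and variance $O(p)$. The conditional variances of the martingale thus sum to $2p(1+o_p(1))$. By (A.5), its fourth moments sum to $O(\theta p^2)=o(p^2)$.

The martingale central limit theorem gives the limit for $Q_n$. Finally, $Q_n\le Q\le(1+C/p)Q_n$ with probability tending to one. ∎

For the last lemma, consider a one-way layout and a regular common rule. Assume that, for some $\kappa\in(0,1)$,

$$\xi\ge-1/\kappa,\qquad P(\kappa\le|\xi|\le1/\kappa)\ge\kappa.\tag{A.8}$$

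Condition on the labels. For i.i.d. labels, all group sizes lie in $[n/(2p),2n/p]$ with probability tending to one, and we work on that event. There are two cases, for the normalizers $\hat M$ and $\bar M$:

$$\text{(S)}\quad z_i=\sqrt{rp}\,w_i\xi_i,\ \ \omega_i=1;\qquad\qquad\text{(F)}\quad z_i=\frac{\sqrt{rp}\,\xi_i}{n\sqrt{\pi_i}},\ \ \omega_i=\sqrt{\pi_i}.$$

Let $t_k=\sum\omega_iz_i/(\sum z_i^2)^{1/2}$, with sums over group $k$ and $0/0=0$. The $t_k$ are independent.

**Lemma A.4.** *Suppose $|z_i|\ge|\xi_i|/L$ whenever $z_i\ne0$, and put $B=\sqrt r\,E\{\xi_+\min(1,\xi^2/L^2)\}$. Then, for large $n$,*

$$Et_k\le-cB/\sqrt p+C\sqrt{p/r},\qquad Et_k^4\le C.$$

*In case (S), also $Et_k^2\ge1+cB^2/p-Cp/r$. With probability tending to one, $\sum z_i^2\ge c$ in every group. The constants depend only on $\kappa$, $R_0$ and the constant in (A6).*

***Proof.*** Fix a group of size $N$. In this layout, (A6) implies $E\pi_i\le Cr/n$. We also have

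$$NEz^2\le C,\qquad z_-\le C\sqrt{p/r},\qquad NE\{\omega z_+(1\wedge z^2)\}\ge B/(2\sqrt p).\tag{A.9}$$

Put $\nu=r/p$ in case (S) and $\nu=n/p$ in case (F). The number of nonzero $z_i$ is binomial with mean at most $C\nu$.

By Markov's inequality, $\kappa\le|\xi_i|\le1/\kappa$ and $\pi_i\le C'r/n$ hold together with probability at least $\kappa/2$. So the number of indices with $z_i^2\ge c/\nu$ is binomial with mean at least $c\nu$. For $V'=\sum_{i\ge2}z_i^2$, this gives

$$P(V'<c)\le e^{-c\nu},\qquad P(c\le V'\le C)\ge\tfrac12.$$

A union bound and $p\log p=o(r)$ give the assertion about all groups.

*First moment.* We have $Et_k=NE\{\omega_1z_1(z_1^2+V')^{-1/2}\}$. The event $V'<c$ contributes at most $C\nu e^{-c\nu}\le Cp/r$. Since $E\omega_1z_1=0$, the rest equals

$$-NE\{\omega_1z_1\phi;\ V'\ge c\},\qquad \phi=V'^{-1/2}-(z_1^2+V')^{-1/2}.$$

Here $0\le\phi\le Cz_1^2$, and $\phi\ge c(1\wedge z_1^2)$ when $V'\le C$. Separating the signs of $z_1$ and using (A.9) gives the first bound.

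*Fourth moment.* If $\sum z_i^2\ge c$, then

$$|t_k|\le C\Big|\sum\omega_iz_i1(z_i<1)\Big|+\#\{i:z_i\ge1\}^{1/2}.$$

By (A.9), the sum has bounded summands, mean and variance, and the count is binomial with bounded mean. On the complementary event, use $t_k^2\le\#\{i:z_i\ne0\}$ and the exponential bound above. This gives $Et_k^4\le C$.

*Second moment in case (S).* We use the Laplace transform, as is classical for self-normalized sums (Logan et al. 1973):

$$Et_k^2=P\Big(\sum z_i^2>0\Big)+N(N-1)\int_0^\infty(Eze^{-xz^2})^2(Ee^{-xz^2})^{N-2}\,dx.$$

The first term is at least $1-Cp/r$, and the integrand is nonnegative. For $x\in[1,2]$, Jensen's inequality gives $(Ee^{-xz^2})^{N-2}\ge c$, and (A.9) gives

$$-NEze^{-xz^2}=NEz(1-e^{-xz^2})\ge cB/\sqrt p-C\sqrt{p/r}.$$

The inequality $(y_1-y_2)_+^2\ge y_1^2/2-y_2^2$, valid for $y_1,y_2\ge0$, completes the proof. ∎

### A.2 Proofs of the theorems

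Let $\Sigma=rE\bar M=rE\hat M$. By (A2), (A3), (A5) and Hölder's inequality,

$$E(|u^TU_i|\mid X_i)\ge c\|X_iu\|,\qquad E(\|U_i\|\mid X_i)\ge c\|X_i\|_F.\tag{A.10}$$

By Cauchy–Schwarz,

$$E\{(u^TU_i)^2/\pi_i\mid X_i\}\ge c\|X_iu\|^2/E(\pi_i\mid X_i).$$

Thus (A1) and (A6) give $cI\preceq\Sigma\preceq CI$.

***Proof of Theorem 2.1.*** The first assertion is in Lemma A.1. Apply Lemma A.2 with

$$Z_i=\frac{\sqrt r\,U_i}{n\sqrt{\pi_i}},\qquad \omega_i=\sqrt{n\pi_i/r},$$

so that $V=r\bar M$. We have $(1+\omega_i^2)Z_iZ_i^T\preceq CU_iU_i^T/n$ and $\|Z_i\|\le C\sqrt{p/n}\,\|\varepsilon_i\|$. Since $1\wedge x\le x^\delta$, we may take $\eta=C(p/n)^{\delta/2}$.

Put $\hat v=V^{-1/2}v$. Lemma A.1 gives $T=T_1+T_2+o_p(1)$, where

$$T_1=\sum_i\hat v^TZ_i\,\frac{J_i-\pi_i}{\sqrt{\pi_i}},\qquad T_2=\frac{\sqrt r}n\,\hat v^T\sum_iU_i.\tag{A.11}$$

By Lemma A.2(c), $T_2=\sqrt{r/n}\,O_p(1+\eta\sqrt p)$. This is $o_p(1)$ under (2.3).

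For $T_1$, note that $\sum(\hat v^TZ_i)^2=1$. Let $K_n\to\infty$ so slowly that $K_nr/n\to0$ and $K_np/\sqrt r\to0$. Call subject $i$ typical if $\|\varepsilon_i\|\le K_n$ and $\pi_i\le K_nr/n$. Let $V_0$ be the contribution of the typical subjects to $V$. Then

$$\|EV_0-\Sigma\|\le CK_n^{-\delta},\qquad E\|V_0-EV_0\|_F^2\le CK_n^2p^2/n.$$

By Lemma A.2(b), $\hat v^TV_0\hat v\to1$ in probability.

Given the data, the summands of $T_1$ are independent and centered. The atypical ones have total variance at most $1-\hat v^TV_0\hat v=o_p(1)$. The typical ones are bounded by $CK_n\sqrt{p/r}\,\|\hat v\|=o_p(1)$, and their total variance tends to one. Lindeberg's theorem gives $T_1\xrightarrow{d}N(0,1)$. ∎

***Proof of Theorem 2.2.*** Take $Z_i=\sqrt r\,w_iU_i$ and $\omega_i=1$, so that $V=r\hat M$. Since $\|Z_i\|\le C\sqrt{p/r}\,\|\varepsilon_i\|$, we may take $\eta=C(p/r)^{\delta/2}$.

The condition $\eta\to0$ implies Lindeberg's condition for $v^T\Sigma^{-1/2}\sum Z_i$. The growth conditions in (i) and (ii) are $p\eta^2\to0$ and $p\eta^4\to0$, respectively. Apply Lemmas A.2(c) and A.3. ∎

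***Proof of Theorem 3.1.*** By (A.10) and (A1), $n^{-1}\sum Eh_j\ge c\sqrt p$, while $E(h_i\mid X_i)\le C\sqrt p$. Hence (3.1) satisfies (A6) and (A7).

Consider either of the choices

$$(\omega_i,Z_i)=(1,\ \sqrt r\,w_iU_i),\qquad (\omega_i,Z_i)=\big(\sqrt{\pi_i},\ \sqrt r\,U_i/(n\sqrt{\pi_i})\big).$$

If $\pi_i<1$, then (A7) gives $\|Z_i\|\le C\sqrt{p/r}$. If $\pi_i=1$, then $Z_i=\sqrt r\,U_i/n$. We may therefore take

$$\eta=C\{\sqrt{p/r}+(r/n)(rp/n^2)^{\delta/2}\},\qquad\text{so that}\quad p\eta^2\le C(p^2/r+\Lambda).$$

The first choice gives the claims for $\hat T$ and $\hat Q$, as in Theorem 2.2. The second gives $T_2=O_p(\sqrt{r/n})+o_p(1)$ in (A.11). The argument for $T_1$ did not use (2.3), so it still applies. ∎

***Proof of Theorems 2.3 and 3.2.*** In the one-way layout, $\hat T=p^{-1/2}\sum t_k$ and $\hat Q=\sum t_k^2$ in case (S). In case (F), $T_2=p^{-1/2}\sum t_k$. Under (2.2), we have $T=T_1+T_2+o_p(1)$, and the conditional second moment of $T_1$ is at most one.

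By Lemma A.4, $p^{-1/2}\sum t_k$ and $p^{-1/2}\sum t_k^2$ have variances at most $C$, and

$$E\,p^{-1/2}\sum t_k\le-cB+\frac{Cp}{\sqrt r},\qquad E\sum t_k^2-p\ge cB^2-\frac{Cp^2}r\quad\text{(case S)}.\tag{A.12}$$

Under uniform sampling, we can take $L=\sqrt{n/p}$ in case (F) and $L=\sqrt{r/p}$ in case (S). Under any rule, $\pi_i\le1$ allows $L=n/\sqrt{rp}$ in both cases. The corresponding values of $rL^{-2-2\delta}$ are

$$r(p/n)^{1+\delta},\qquad p(p/r)^\delta,\qquad \Lambda.$$

Fix $K_0$ and put $\ell=L$. Let $\xi=\ell$ with probability $K_0\ell^{-2-\delta}$. Otherwise let $\xi=\pm\sigma$, where $\sigma$ and the two probabilities are chosen to give mean 0 and variance 1. This is possible for large $n$ because $L\to\infty$, and then $\sigma\to1$ with $\sigma\le1$. Thus (A.8) holds with $\kappa=1/2$, and

$$E|\xi|^{2+\delta}\le K_0+1,\qquad B^2\ge K_0^2\,rL^{-2-2\delta}.$$

When $\delta=1$, the same bounds hold with $\ell$ a sufficiently large constant.

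The constants in (A.12) and in the variance bounds do not depend on $K_0$. In Theorem 2.3(ii) and (iii), the error terms in (A.12) are dominated for large $K_0$, because $p^2/r\le p(p/r)^\delta$. In the other statements they are negligible by the assumed range of $p$. Chebyshev's inequality, with $K_0$ large in terms of $K$, proves each breakdown. ∎

***Proof of Corollary 2.4.*** Sufficiency follows from Theorem 2.1. If $a<1+1/\delta$, choose $\gamma$ with $\delta/(1+\delta)<\gamma<\min(s,1/a)$. Take $p=\lfloor r^\gamma\rfloor$ and $n=\lceil r\log r\rceil$. Then $p^a=o(r)$, (2.2) holds, and $r(p/n)^{1+\delta}\to\infty$. Apply Theorem 2.3(i). ∎

***Proof of Theorem 4.1.*** The Pareto law satisfies (A.8). With $L=n/\sqrt{rp}$,

$$B^2\ge crL^{-2-2/(3a)}\ge cp^{2/3}/(\log r)^3.$$

By (A.12), under every regular common rule, $T_2\to-\infty$ and $(\hat Q-p)/\sqrt p\to\infty$ in probability. This proves (i).

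For (ii), note that $\bar H=I$. Conditioning on the data and the pilot shows that $\|\tilde H-I\|_F=O_p(p/\sqrt r)$ and $\|S\|=O_p(\sqrt{p/r})$. As $p^3=o(r)$,

$$\breve\beta-\beta_0=\tilde H^{-1}S=S+o_p(r^{-1/2}).$$

Let $\bar M$ and $T_2$ correspond to the common rule (3.1). The diagonal matrices $\bar M^L$ and $\bar M$ agree entrywise up to factors that are uniformly $1+O_p(n^{-1/2})$. Exchanging them changes the statistic by $O_p(\sqrt{p/n})$.

By Lemma A.4, $r\bar M\succeq cI$ with probability tending to one. On that event, $v^T\bar M^{-1/2}(S-n^{-1}\sum U_i)$ is conditionally centered, with conditional variance at most $Cn^{-1}\sum\xi_i^2=O_p(1)$. The statistic is therefore $T_2+O_p(1)$, which proves (ii).

For (iii), put $\Delta=\tilde\beta-\beta_0$. Then $\tilde H\Delta=S$ and

$$U_i(\tilde\beta,R_0)=\sqrt p\,(\xi_i-\sqrt p\,\Delta_{k(i)})e_{k(i)}.$$

The triangle inequality gives, uniformly in $k$,

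$$\big|(r\tilde M_{kk})^{1/2}-(r\hat M_{kk})^{1/2}\big|\le C\sqrt p\,\|\Delta\|\,\tilde H_{kk}^{1/2}=O_p(p/\sqrt r)=o_p(p^{-1/2}).$$

Since $r\hat M\succeq cI$ with probability tending to one, the quadratic form at $\beta_0$ equals $\hat Q\{1+o_p(p^{-1/2})\}$. Its excess over $p$, divided by $\sqrt p$, tends to infinity. On the other hand, $\chi^2_{p,1-\alpha}=p+O(\sqrt p)$. This proves (iii). ∎

## References

Chang, W., Kuchibhotla, A. K. & Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chen, S. X., Peng, L. & Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* 96, 711–722.

Das, D. (2020). Central limit theorem and near classical Berry–Esseen rate for self normalized sums in high dimensions. arXiv:2012.03758.

Fan, J., Hall, P. & Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

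Gauss, J. & Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Hjort, N. L., McKeague, I. W. & Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37, 1079–1111.

Kock, A. B. & Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

Li, C., Zhang, J. & Yuan, X. (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803.

Li, Y., Pan, G. & Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Liang, K.-Y. & Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

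Lin, L., Su, F., Mou, W., Ding, P. & Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Logan, B. F., Mallows, C. L., Rice, S. O. & Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1, 788–809.

Pan, G. M. & Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* 21, 1860–1910.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Rotnitzky, A. & Jewell, N. P. (1990). Hypothesis testing of regression parameters in semiparametric generalized linear models for cluster correlated data. *Biometrika* 77, 485–497.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

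Vu, H. T. V., Maller, R. A. & Klass, M. J. (1996). On the studentisation of random vectors. *J. Multivariate Anal.* 57, 142–155.

Wang, H., Zhu, R. & Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. *Ann. Statist.* 39, 389–417.

Yu, J., Wang, H., Ai, M. & Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *J. Amer. Statist. Assoc.* 117, 265–276.
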